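# An Elementary Proof of the Regret Bound for Concave Spline GP Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In many contextual bandit problems the mean reward is known to be concave in the action. Li and Laber's algorithm CSGP-UCB uses this knowledge by truncating a Gaussian process posterior, and their main theorem gives it a regret bound no worse than that of GP-UCB. Their proof rests on Caffarelli's contraction theorem and the Gaussian isoperimetric inequality. We prove the same bound, with the same constants and for both finite and continuous action sets, without either result. After standardization, the posterior reward of one action has a density equal to the normal density times a log-concave function. Concentration about the median then follows because a superlevel set of such a function is an interval, and concentration about the mean is Markov's inequality. Apart from the formula for conditioning a Gaussian vector, everything used is proved here.

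## 1 INTRODUCTION

A contextual bandit algorithm repeatedly observes a context, selects an action and receives a noisy reward. In dosing and pricing problems, the mean reward is often concave in the action. Li and Laber (2026) encode this through sign constraints on the coefficients of a spline whose coefficients are Gaussian processes (GPs) in the context. Their Concave Spline GP Upper Confidence Bound algorithm (CSGP-UCB) acts optimistically under the resulting truncated Gaussian posterior. Their main theorem (their Proposition 3) bounds its cumulative regret by $\sqrt{C_1T\alpha_T^*\gamma_T}+2$ with high probability.

The difficulty is to show that truncation never forces a wider confidence interval than the Gaussian one. The original proof works in the space of all spline coefficients. It maps a Gaussian onto the truncated posterior by optimal transport, invokes an extension of Caffarelli's theorem to show that the map is a contraction, and applies Gaussian isoperimetry. A separate argument, based on Prékopa's theorem and the monotonicity of Bregman divergences, handles intervals centered at the mean.

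This paper shows that the whole analysis can be done on the real line. Center the standardized posterior reward at its median and compare its density with the standard normal density. The set where the posterior density is at least as large is an interval. This interval contains the origin, because both densities give mass $1/2$ to each side of it. Hence both tails are at most the normal tails.

This comparison replaces both optimal transport and isoperimetry. Its only input is Prékopa's theorem, which the original proof also uses and which we prove in one paragraph. The same one-dimensional density gives the mean-centered bound, and no monotonicity argument is needed.

## 2 BACKGROUND

### 2.1 Concave Contextual Bandit

In round $t$ the learner sees $\mathbf x_t\in\mathcal X\subseteq\mathbb R^d$, picks $a_t\in\mathcal A\subseteq[0,1]$ and observes
$$y_t=f(a_t,\mathbf x_t)+\epsilon_t,$$
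where the $\epsilon_t$ are independent $N(0,\sigma^2)$ noise variables. Contexts may depend on earlier observations and on independent randomness. Let $\mathcal H_t$ consist of $\mathbf x_t$ and all earlier contexts, actions and rewards. The instantaneous and cumulative regrets are
$$r_t=\sup_{a\in\mathcal A}f(a,\mathbf x_t)-f(a_t,\mathbf x_t),\qquad R_T=\sum_{t=1}^T r_t .$$

### 2.2 Gaussian Processes

Let $f$ have a GP prior with kernel $k_f$. Put $\mathbf v_t=(a_t,\mathbf x_t)$ and $\mathbf K_t=[k_f(\mathbf v_i,\mathbf v_j)]_{i,j\le t}$. Without constraints, the posterior variance at $\mathbf v=(a,\mathbf x_t)$ given $\mathcal H_t$ is
$$\sigma_t^2(a)=k_f(\mathbf v,\mathbf v)-\mathbf k^\top(\sigma^2\mathbf I+\mathbf K_{t-1})^{-1}\mathbf k,\qquad \mathbf k=[k_f(\mathbf v,\mathbf v_i)]_{i<t}.\tag{1}$$
The maximum information gain $\gamma_T$ is the supremum of $\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_T)$ over all $\mathbf v_1,\dots,\mathbf v_T$.

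We use the normalization $k_f(\mathbf v,\mathbf v)\le1$ of Srinivas et al. (2010) and Krause and Ong (2011), from whom Li and Laber take the constant $C_1$. Appendix C gives the constant for other normalizations. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

### 2.3 Log-Concave Functions

A function $h\ge0$ is log-concave if $h((1-\lambda)x+\lambda y)\ge h(x)^{1-\lambda}h(y)^\lambda$ for all $x,y$ and $0<\lambda<1$. Gaussian densities, exponentials of affine functions and indicators of convex sets are log-concave, and so are their products. On the line, every superlevel set of a log-concave function is an interval.

## 3 RELATED WORK

The algorithm, the regret theorem and the form of the two concentration bounds are due to Li and Laber (2026). We know of no other proof of their theorem. They obtain the median bound from Caffarelli (2000), Kim and Milman (2012) and Gaussian isoperimetry (Ledoux, 1996). The passage from confidence intervals to regret is that of Srinivas et al. (2010) and Krause and Ong (2011), and we write it out in Appendices C and D. Zhu et al. (2026) also use log-concavity relative to a Gaussian in a bandit analysis, to bound the expected regret of Thompson sampling.

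Our tools are classical. That marginals preserve log-concavity is due to Prékopa (1973), and the level-set proof we give follows Brascamp and Lieb (1976). Saumard and Wellner (2014) survey its consequences for densities that are log-concave relative to a Gaussian.

Comparing distributions through the crossings of their densities is also an old idea; see Karlin and Novikoff (1963). Shaked (1982) and Whitt (1985) use it to order distributions by spread, and our median comparison is a special case of that method. Ruan (2027) uses convexity of the sets where a translate of one density exceeds another as part of a criterion for a transport map to contract. We therefore do not claim the one-dimensional inequality as new. Our contribution is to reduce the regret theorem to it and so obtain a short, complete proof.

## 4 CONCAVE SPLINE GP CONTEXTUAL BANDIT

### 4.1 Reward Model

The CSGP model is
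$$f(a,\mathbf x)=\sum_{j=1}^{J-2}C_j(a)\beta_j(\mathbf x)+a\,\beta_{J-1}(\mathbf x)+\beta_J(\mathbf x).$$
Each C-spline $C_j(a)=\int_0^a\int_0^uM_j(s)\,ds\,du$ is the double integral of a nonnegative M-spline (Meyer, 2008). The $\beta_j$ are independent GPs with known means and kernels. Stack the coefficients at $\mathbf x_1,\dots,\mathbf x_t$ into $\boldsymbol\beta_t\in\mathbb R^{Jt}$. Then $f(a,\mathbf x_t)=\mathbf c_t(a)^\top\boldsymbol\beta_t$ for a known vector $\mathbf c_t(a)$.

### 4.2 Incorporating Concavity Information

In round $t$ the learner is told that the event
$$\mathcal E_t=\{\beta_j(\mathbf x_s)\le0\text{ for all }j\le J-2,\ s\le t\}=\{\boldsymbol\beta_t\le\boldsymbol\nu\}$$
holds, where $\boldsymbol\nu$ has entries $0$ and $+\infty$. The information is truthful, so round $t$ is played on the event $\mathcal E_t$. Write $N_{\boldsymbol\nu}(\boldsymbol\mu,\boldsymbol\Sigma)$ for $N(\boldsymbol\mu,\boldsymbol\Sigma)$ conditioned on $\{\boldsymbol\beta\le\boldsymbol\nu\}$, when this event has positive probability. We allow $\boldsymbol\Sigma$ to be singular, as it is when a context repeats.

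**Lemma 1.** *Let $\boldsymbol\mu_t,\boldsymbol\Sigma_t$ be the unconstrained posterior mean and covariance of $\boldsymbol\beta_t$, so that $\mathbf c_t(a)^\top\boldsymbol\Sigma_t\mathbf c_t(a)=\sigma_t^2(a)$. Given $\mathcal H_t$ and $\mathcal E_t$,*
$$f(\cdot,\mathbf x_t)\ \text{ has the law of }\ \mathbf c_t(\cdot)^\top\boldsymbol\beta,\qquad\boldsymbol\beta\sim N_{\boldsymbol\nu}(\boldsymbol\mu_t,\boldsymbol\Sigma_t).\tag{2}$$

The proof is in Appendix A. In Li and Laber's terminology, each posterior reward is a linear combination of a truncated multivariate normal (LCTMVN).

### 4.3 LCTMVN Concentration Properties

Let $\boldsymbol\beta\sim N_{\boldsymbol\nu}(\boldsymbol\mu,\boldsymbol\Sigma)$ and $W=\mathbf c^\top\boldsymbol\beta$, and suppose $\tau=(\mathbf c^\top\boldsymbol\Sigma\mathbf c)^{1/2}>0$. Define
$$g(u)=-\log\Pr\{N(\boldsymbol\mu+u\boldsymbol\Sigma\mathbf c/\tau,\ \boldsymbol\Sigma)\le\boldsymbol\nu\},$$
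$$D(u)=g(u)-g(0)-ug'(0),\qquad P(u)=e^{-D(u)}+e^{-D(-u)}.$$
Here $D(\pm u)$ are Li and Laber's two Bregman divergences, and $P(u)$ is their factor $P_t(a,b)$ at $b=u\tau$. The next three statements are proved in Appendix B.

**Proposition 1.** *The function $g$ is finite and smooth, and for $u\ge0$,*
$$\Pr\{|W-\mathbb EW|\ge u\tau\}\le e^{-u^2/2}P(u).$$

**Proposition 2.** *If $m$ is the median of $W$, then for $u\ge0$,*
$$\Pr\{|W-m|\ge u\tau\}\le2\{1-\Phi(u)\}\le e^{-u^2/2}.$$

Given $\chi\ge0$, the algorithm chooses between these bounds by setting
$$(\kappa,\alpha)=\begin{cases}(\mathbb EW,\ \chi^*)&\text{if }P(\sqrt\chi)<1,\\(m,\ \chi)&\text{otherwise,}\end{cases}\qquad \chi^*=\inf\{s\ge0:e^{-s/2}P(\sqrt s)\le e^{-\chi/2}\}.\tag{3}$$
If $\tau=0$, then $W$ is constant and we take $(\kappa,\alpha)=(W,0)$.

**Lemma 2.** *We have $\alpha\le\chi$ and $\Pr\{|W-\kappa|>\sqrt\alpha\,\tau\}\le e^{-\chi/2}$.*

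The square roots are missing from the printed statement of Li and Laber's Lemma 2. We have restored them, since their algorithm and their regret proof both use the half-width $\sqrt\alpha\,\tau$.

### 4.4 UCB Algorithm

Fix a sequence $\chi_t$. Let $\kappa_t(a)$ and $\alpha_t(a)$ be given by (3) with $(\boldsymbol\mu,\boldsymbol\Sigma,\mathbf c,\chi)=(\boldsymbol\mu_t,\boldsymbol\Sigma_t,\mathbf c_t(a),\chi_t)$. CSGP-UCB plays an $\mathcal H_t$-measurable maximizer $a_t$ of
$$U_t(a)=\kappa_t(a)+\sqrt{\alpha_t(a)}\,\sigma_t(a).$$

### 4.5 Regret Analysis

The following is the main theorem of Li and Laber. It is proved in Appendix D.

**Proposition 3.** *Let $f$ be drawn from a known CSGP prior, and let the learner receive the concavity information in each round. Fix $\delta\in(0,1)$ and assume one of the following.*

*(i) $\mathcal A$ is finite and $\chi_t=2\log\{|\mathcal A|t^2\pi^2/(6\delta)\}$.*

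*(ii) $\mathcal A\subseteq[0,1]$ is compact and convex, there are constants $\eta,\zeta$ with*
$$\Pr\Big\{\sup_{\mathcal A\times\mathcal X}|\partial f/\partial a|>L\Big\}\le\eta e^{-(L/\zeta)^2}\quad\text{for all }L>0,$$
*and*
$$\chi_t=2\log\{2\pi^2t^2/(3\delta)\}+2\log\big\{t^2\zeta\sqrt{\log(4\eta/\delta)}\big\},$$
*with any negative value replaced by $0$.*

*Put $\alpha_T^*=\max_{t\le T}\alpha_t(a_t)$ and $C_1=8/\log(1+\sigma^{-2})$. Then $\alpha_T^*\le\chi_T$, and CSGP-UCB satisfies*
$$\Pr\Big\{R_T\le\sqrt{C_1T\alpha_T^*\gamma_T}+2\ \text{ in every round }T\ge1\Big\}\ge1-\delta .$$
*The same holds if $\Pr$ is any other law under which (2) is true in every round.*

In case (ii), Li and Laber also assume tail bounds for the derivatives in the context variables. These are not needed.

### 4.6 The Underlying Probability Law

Li and Laber do not specify how the concavity information enters $\Pr$. Their proof uses it only through (2), so we have stated Proposition 3 for every law with that property. One such law is the prior, with $\mathcal E_t$ revealed in round $t$. There are also such laws under which all the $\mathcal E_t$ hold surely. For example, when the contexts are distinct, draw each new curve $f(\cdot,\mathbf x_t)$ according to (2).

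One might instead condition the prior on concavity at future contexts, about which the learner has not been told. This can destroy (2), and Appendix E shows that the theorem is false under that reading.

## 5 DISCUSSION

The regret guarantee for CSGP-UCB depends on one property of the truncated posterior: each of its one-dimensional marginals is log-concave relative to the corresponding Gaussian marginal. This holds for every closed convex constraint set. The proof therefore applies unchanged to Li and Laber's relaxed constraints $\beta_j\le c$, and to linear constraints that express monotonicity or boundedness. Like the original analysis, it assumes that posterior means, medians and orthant probabilities are computed exactly.

---

# Supplementary Material

Appendices A–D contain the complete proof. Appendix E is not part of it.

## A Proof of the Posterior Form

*Proof of Lemma 1.* The action rule is a function of $\mathcal H_t$ alone. We may therefore define the process on the whole sample space by running the rule whether or not $\mathcal E_t$ holds, with a fixed default action if the constraint has posterior probability zero. Given the earlier observations, the choice of $(a_t,\mathbf x_t)$ carries no information about the coefficients. Successive Gaussian conditioning thus gives $\boldsymbol\beta_t\mid\mathcal H_t\sim N(\boldsymbol\mu_t,\boldsymbol\Sigma_t)$. Conditioning further on $\mathcal E_t=\{\boldsymbol\beta_t\le\boldsymbol\nu\}$ gives (2). ∎

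## B Proofs for LCTMVN Concentration Properties

### B.1 Reduction to One Dimension

**Lemma 3 (Prékopa).** *If $h(x,\mathbf z)$ is jointly log-concave and is at most a constant times $e^{-|\mathbf z|^2/2}$, then $H(x)=\int h(x,\mathbf z)\,d\mathbf z$ is log-concave.*

*Proof.* By integrating out one coordinate at a time, we may assume that $z$ is a scalar and $x$ is a vector. Take $x_0,x_1$ with $H(x_0),H(x_1)>0$, and let $x_\lambda=(1-\lambda)x_0+\lambda x_1$ with $0<\lambda<1$. Put $b_i=\sup_zh(x_i,z)$ for $i=0,1$, and $b_\lambda=b_0^{1-\lambda}b_1^\lambda$. For $0<s<1$, consider the intervals
$$I_i(s)=\{z:h(x_i,z)>sb_i\},\qquad i\in\{0,1,\lambda\}.$$
The first two are nonempty, and log-concavity gives $I_\lambda(s)\supseteq(1-\lambda)I_0(s)+\lambda I_1(s)$. So their lengths satisfy $|I_\lambda(s)|\ge(1-\lambda)|I_0(s)|+\lambda|I_1(s)|$. By Fubini, $\int_0^1|I_i(s)|\,ds\le H(x_i)/b_i$, with equality for $i=0,1$. Integrating over $s$ and applying the AM–GM inequality gives
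$$\frac{H(x_\lambda)}{b_\lambda}\ge(1-\lambda)\frac{H(x_0)}{b_0}+\lambda\frac{H(x_1)}{b_1}\ge\frac{H(x_0)^{1-\lambda}H(x_1)^\lambda}{b_\lambda}.\qquad∎$$

Now take the setting of Section 4.3. Choose a square matrix $\mathbf B$ with $\mathbf B\mathbf B^\top=\boldsymbol\Sigma$ and $\mathbf B^\top\mathbf c=\tau\mathbf e_1$, by multiplying $\boldsymbol\Sigma^{1/2}$ on the right by an orthogonal matrix. Let $\mathbf Z=(Z_1,\mathbf Z')$ be standard normal, let $S$ be the convex set $\{\mathbf z:\boldsymbol\mu+\mathbf B\mathbf z\le\boldsymbol\nu\}$, and put $q=\Pr\{\mathbf Z\in S\}>0$.

Then $X=(W-\mathbf c^\top\boldsymbol\mu)/\tau$ has the law of $Z_1$ given $\mathbf Z\in S$. Its density is
$$\varphi(x)\,w(x),\qquad w(x)=q^{-1}\Pr\{(x,\mathbf Z')\in S\}.\tag{4}$$
The function $w$ is bounded. It is log-concave by Lemma 3, applied to $\mathbf 1_S(x,\mathbf z)e^{-|\mathbf z|^2/2}$.

### B.2 Concentration Around the Median

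*Proof of Proposition 2.* Let $m_0$ be the median of $X$. By (4), the variable $Y=X-m_0=(W-m)/\tau$ has density $\varphi h$, where
$$h(y)=e^{-m_0y-m_0^2/2}\,w(y+m_0)$$
is log-concave. So $I=\{h\ge1\}$ is an interval. Both $\varphi h$ and $\varphi$ give mass $1/2$ to each of $(-\infty,0)$ and $(0,\infty)$, so $h<1$ cannot hold throughout either half-line. Thus $I$ meets both half-lines, and $0\in I$.

Let $u\ge0$.

- If $u\in I$, then $h\ge1$ on $[0,u]$, so $\Pr\{Y\ge u\}=\frac12-\int_0^u\varphi h\le1-\Phi(u)$.
- If $u\notin I$, then $h<1$ on $[u,\infty)$, so $\Pr\{Y\ge u\}=\int_u^\infty\varphi h\le1-\Phi(u)$.

The same argument applies to $-Y$. Finally, $1-\Phi(u)=\int_0^\infty\varphi(u+y)\,dy\le\frac12e^{-u^2/2}$. ∎

### B.3 Concentration Around the Mean

*Proof of Proposition 1.* Since $\boldsymbol\Sigma\mathbf c/\tau=\mathbf B\mathbf e_1$, adding $u\boldsymbol\Sigma\mathbf c/\tau$ to $\boldsymbol\mu$ is the same as adding $u$ to $Z_1$. Hence
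$$e^{-g(u)}=q\int\varphi(x-u)\,w(x)\,dx=q\,e^{-u^2/2}\,\mathbb Ee^{uX}.$$
This is positive and smooth in $u$, and it gives $g'(0)=-\mathbb EX$. With $V=X-\mathbb EX=(W-\mathbb EW)/\tau$, we obtain $e^{-D(u)}=e^{-u^2/2}\,\mathbb Ee^{uV}$. For $u\ge0$, Markov's inequality gives
$$\Pr\{|V|\ge u\}\le e^{-u^2}\,\mathbb E\big(e^{uV}+e^{-uV}\big)=e^{-u^2/2}P(u).\qquad∎$$

### B.4 The Combined Bound

*Proof of Lemma 2.* The case $\tau=0$ is trivial. If $P(\sqrt\chi)\ge1$, apply Proposition 2 with $u=\sqrt\chi$. Otherwise the set defining $\chi^*$ in (3) contains $\chi$, and it is closed because $P$ is continuous. So $\chi^*\le\chi$ and $\chi^*$ belongs to the set. Apply Proposition 1 with $u=\sqrt{\chi^*}$. ∎

## C Maximum Information Gain

**Lemma 4 (Srinivas et al.).** *For any sequence of actions and contexts, $\sum_{t\le T}\sigma_t^2(a_t)\le C_1\gamma_T/4$.*

*Proof.* By (1), $\sigma^2+\sigma_t^2(a_t)$ is the Schur complement of $\sigma^2\mathbf I+\mathbf K_{t-1}$ in $\sigma^2\mathbf I+\mathbf K_t$. Therefore
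$$\sum_{t\le T}\log\{1+\sigma^{-2}\sigma_t^2(a_t)\}=\log\det(\mathbf I+\sigma^{-2}\mathbf K_T)\le2\gamma_T.$$
Concavity of the logarithm gives $s\log(1+\sigma^{-2})\le\log(1+\sigma^{-2}s)$ for $0\le s\le1$. Take $s=\sigma_t^2(a_t)$ and sum. ∎

If instead $k_f(\mathbf v,\mathbf v)\le\bar k$, the same argument on $[0,\bar k]$ gives the lemma, and hence Proposition 3, with $C_1=8\bar k/\log(1+\bar k\sigma^{-2})$.

## D Regret Proof

*Proof of Proposition 3.* The sequence $\chi_t$ is nondecreasing, so Lemma 2 gives $\alpha_T^*\le\chi_T$. Say that an action $a$ *fails in round $t$* if $\mathcal E_t$ holds and
$$|f(a,\mathbf x_t)-\kappa_t(a)|>\sqrt{\alpha_t(a)}\,\sigma_t(a).$$
By (2) and Lemma 2, any $\mathcal H_t$-measurable action, including $a_t$, fails with probability at most $e^{-\chi_t/2}$.

Suppose that round $t$ is played, that some action $a'$ satisfies $f(a',\mathbf x_t)\ge\sup_af(a,\mathbf x_t)-t^{-2}$, and that neither $a'$ nor $a_t$ fails. Then
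$$f(a',\mathbf x_t)\le U_t(a')\le U_t(a_t)\le f(a_t,\mathbf x_t)+2\sqrt{\alpha_t(a_t)}\,\sigma_t(a_t),$$
and so
$$r_t\le2\sqrt{\alpha_t(a_t)}\,\sigma_t(a_t)+t^{-2}.\tag{5}$$
We show that, with probability at least $1-\delta$, (5) holds in every round.

*Case (i).* The probability that some action fails in some round is at most
$$\sum_t|\mathcal A|e^{-\chi_t/2}=\sum_t\frac{6\delta}{\pi^2t^2}=\delta.$$
Outside this event, take $a'$ to be an optimal action.

*Case (ii).* Put $L=\zeta\sqrt{\log(4\eta/\delta)}$. Outside an event of probability at most $\delta/4$, every $f(\cdot,\mathbf x)$ is $L$-Lipschitz on $\mathcal A$. In rounds with $t^2L<1$ we then have $r_t\le L<t^{-2}$, which gives (5).

In every other round, cut $\mathcal A$ into $\lfloor t^2L\rfloor\ge t^2L/2$ equal intervals and let $\mathcal A_t$ be the set of their midpoints. Each action is within $1/(t^2L)$ of $\mathcal A_t$, so on the Lipschitz event $a'$ can be taken in $\mathcal A_t$. The set $\mathcal A_t\cup\{a_t\}$ has at most $2t^2L$ elements. The probability that one of them fails in one of these rounds is at most
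$$\sum_t2t^2L\cdot\frac{3\delta}{2\pi^2t^4L}=\frac\delta2 .$$
The total exceptional probability is at most $3\delta/4$.

In both cases, sum (5) over $t\le T$ and apply Cauchy–Schwarz and Lemma 4:
$$R_T\le2\Big(T\alpha_T^*\sum_{t\le T}\sigma_t^2(a_t)\Big)^{1/2}+\frac{\pi^2}6\le\sqrt{C_1T\alpha_T^*\gamma_T}+2.\qquad∎$$

If $U_t$ does not attain its supremum, any action within $1/(5t^2)$ of the supremum will do, because $\frac65\cdot\frac{\pi^2}6<2$.

## E Example: Conditioning on Future Concavity

This example supports the last claim of Section 4.6. Fix $\delta\in(0,1)$ and take $\mathcal A=\{0,1\}$. Let $\mathbf x_1=\mathbf 0$, and let the later contexts cycle through the unit vectors $\mathbf e_1,\dots,\mathbf e_d$. Let the $\beta_j$ be centered with kernels $\theta_j\exp(-|\mathbf x-\mathbf x'|^2)$, where $\theta_{J-1}=1/2$ and all other $\theta_j$ equal $\theta$.

As $\theta\to0$, we have $U_1(0)\to0$. Since $e^{-\chi_1/2}<1/3$, Lemma 2 shows that $U_1(1)$ is at least the $2/3$-quantile of a law that tends to $N(0,1/2)$. So we can fix $\theta>0$ small enough that $a_1=1$ and $k_f\le1$. Neither this choice nor the regret bound at $T=1$ depends on $d$.

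Now condition on $\bigcap_t\mathcal E_t$, which has positive probability. Fix $j\le J-2$. Under the prior, given $\beta_j(\mathbf 0)=z$, the values $\beta_j(\mathbf e_i)$ are independent $N(z/e,\ \theta(1-e^{-2}))$ variables. The conditioning therefore multiplies the density of $\beta_j(\mathbf 0)$ by a constant times $\mathbf 1\{z\le0\}\Phi(-\rho z)^d$, where $\rho>0$ depends only on $\theta$. For each $M>0$, the conditional probability that $\beta_j(\mathbf 0)>-M$ is thus
$$O\Big(\big[\Phi(\rho M)/\Phi(\rho M+\rho)\big]^d\Big),$$
which tends to $0$ as $d\to\infty$. The law of $\beta_{J-1}(\mathbf 0)$ is unchanged. Since every $C_j(1)$ is positive,
$$r_1\ge f(0,\mathbf 0)-f(1,\mathbf 0)=-\sum_{j\le J-2}C_j(1)\beta_j(\mathbf 0)-\beta_{J-1}(\mathbf 0)\longrightarrow\infty$$
in probability. Under this conditioning, the regret bound fails at $T=1$ with probability tending to one.
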